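\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbf{C}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\quot}[1]{\overline{#1_n[x]}}
\newcommand{\idq}[1]{\mathit{id}_{\quot{#1}}}
\newcommand{\problem}[1]{\idq{#1}\colon\quot{#1}\to\quot{#1}}
\newcommand{\Lstd}{|\Lambda^{\mathrm{std}}|}

\title{A note on a closed formula for phaseless polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Przyby{\l}ek and Siedlecki proved that a complex polynomial of degree at most $n$
can be recovered, up to a phase and in polynomial time, from $(2n+1)^2$
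nonadaptive evaluations of its modulus. We give a short proof of their theorem.
If the nodes are the pairwise sums of roots of unity, then the coefficients are,
up to a common factor, explicit averages of the squared data.
\end{abstract}

\section{Introduction}

Interpolation is at its easiest when the nodes are roots of unity. Each
coefficient of the unknown polynomial is then a weighted average of its values,
and there are no equations to solve. In \emph{phase retrieval} only the moduli of
the values are observed. The conditions on the coefficients become quadratic, and
the polynomial can be found at best up to a constant factor of modulus one.

This problem was studied within \emph{information-based complexity} in
\cite{PS19}. The main result there, Theorem~4.2, says that $(2n+1)^2$ nonadaptive
phaseless evaluations and polynomially many arithmetic operations suffice to
recover any complex polynomial $p=a_0+a_1x+\cdots+a_nx^n$. Its proof expands
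$|p|^2$ in polar coordinates and inverts a cosine and a sine transform on each of
$2n+1$ concentric circles. It then interpolates every frequency in the radial
variable, and finally extracts the moduli and arguments of the coefficients. The
sequel \cite{PS26} is devoted to rational polynomials.

Another proof can be drawn from the literature on spin tomography, where the
numbers $|p(z)|^2$ appear, after normalization, as probabilities of coherent
states. In \cite{AW99} all the products $a_j\bar a_k$ are recovered from
$(n+1)^2$ points on concentric circles. In \cite{HW00} the points form a
geometric progression $1,z_0,z_0^2,\ldots$, which gives the shortest earlier
route to the theorem that we know. One chooses $z_0$ so that the numbers
$z_0^j\bar z_0^k$ are distinct, solves a Vandermonde system of order $(n+1)^2$,
and factors the matrix $(a_j\bar a_k)$. For uniqueness alone, $4n$ points are
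enough when $n\geq1$. This is shown in \cite{BH13} by an argument about zeros due
to \cite{Ja10}. The reconstruction procedures of \cite{BH13} and \cite{Ph14} use
measurements involving $p'$, which are not available in our setting.

In this note we show that the phaseless problem, like the classical one, can be
solved just by averaging over roots of unity. If $\deg p\leq k\leq n$, then
\[
\frac{1}{2n+1}\sum_{v^{2n+1}=1}v^k\,|p(u+v)|^2=\bar a_k\,p(u)
\qquad\text{for every }u\in\CC .
\]
Thus phaseless evaluations around a point $u$ give an \emph{exact} evaluation, at
$u$, of one fixed multiple of $p$. The resulting proof needs no linear system, no
recursion on the coefficients and no study of zeros. The only fact it uses is the
sum of a finite geometric series.

The underlying observation is old: an extreme coefficient of an autocorrelation
consists of a single product. It starts the recursive algorithm of \cite{Ph14}.
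In two dimensions it starts that of \cite{Fi83}, where one edge of an object is
read off against a reference point on the opposite side. Our formula is this
first step, applied to the triangular array of coefficients of $p(u+v)$. What we
add, and have not seen elsewhere, is the substitution $x=u+v$. It makes that one
edge equal to the whole of $p$, so that no further step is needed.

Section~\ref{s:framework} fixes the model of computation. Section~\ref{s:real}
recalls the easy real case, for completeness only. The new proof is in
Section~\ref{s:complex}, and Section~\ref{s:summary} closes with a question.

\section{Computational framework and problem statement}
\label{s:framework}

We work in the setting of \cite{PS19}; see \cite{TWW88} for background. Let $\KK$
be $\RR$ or $\CC$, and let $\KK_n[x]$ be the space of polynomials over $\KK$ of
degree at most $n$. Identifying $p$ with $\lambda p$ for all $\lambda\in\KK$ with
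$|\lambda|=1$ gives the quotient $\quot{\KK}$. A bar over a number denotes its
complex conjugate. The class $\Lstd$ consists of the \emph{phaseless evaluations}
$p\mapsto|p(z)|$ with $z\in\KK$. They are well defined on the quotient.

A \emph{nonadaptive solution} of the identification problem
\[
\problem{\KK}
\]
for the class $\Lstd$ is a pair $(N,\phi)$. The \emph{information operator} is
\[
N(p)=\bigl(|p(z_1)|,\ldots,|p(z_r)|\bigr),
\]
where the nodes $z_1,\ldots,z_r\in\KK$ do not depend on $p$. The \emph{algorithm}
$\phi$ must compute from $N(p)$ the coefficients of a polynomial in the class of
$p$, for every $p\in\KK_n[x]$.

Algorithms run on a real Blum--Shub--Smale machine \cite{BCSS98} in which
$\sqrt{\cdot}$ and $\sin$ also count as arithmetic operations. A complex number
is stored as two reals. With $\pi$ as a machine constant, a root of unity is
computed in constant time. The \emph{cost} of a solution is $r$ plus the
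worst-case number of operations of $\phi$. The \emph{computational complexity}
$\mathrm{comp}(\idq{\KK})$ is the infimum of the costs of all solutions, adaptive
ones included, so any nonadaptive solution bounds it from above.

\section{Real polynomials}
\label{s:real}

The real case is Theorem~3.1 of \cite{PS19}. The argument below is the one given
there, run from the leading coefficient downwards. It is not used later.

\begin{theorem}
The problem
\[
\problem{\RR}
\]
has a nonadaptive solution that uses $2n+1$ evaluations from $\Lstd$ and $O(n^2)$
arithmetic operations.
\end{theorem}

\begin{proof}
Interpolating $|p|^2$ at $2n+1$ distinct real nodes gives
$p^2=\sum_l F_lx^l$. If this is zero, then $p=0$. Otherwise its degree is $2d$,
where $d=\deg p$, and after a change of sign $a_d=\sqrt{F_{2d}}$. The equations
\[
F_{d+j}=2a_da_j+\sum_{j<l<d}a_la_{d+j-l},\qquad j=d-1,\ldots,0,
\]
give the other coefficients in turn. Both stages take $O(n^2)$ operations.
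\end{proof}

\section{Complex polynomials}
\label{s:complex}

Put $m=2n+1$ and $\Omega=\{u\in\CC\colon u^m=1\}$. Summing a geometric series
shows that $\sum_{u\in\Omega}u^l=0$ for $0<|l|<m$. Hence every polynomial
$g=g_0+g_1x+\cdots+g_{m-1}x^{m-1}$ satisfies
\begin{equation}\label{e:average}
\frac1m\sum_{u\in\Omega}u^{-j}g(u)=g_j\qquad(0\leq j<m).
\end{equation}

We can now prove Theorem~4.2 of \cite{PS19}, with an explicit bound on the cost.

\begin{theorem}\label{t:main}
The problem
\[
\problem{\CC}
\]
has a nonadaptive solution that uses $(2n+1)^2$ evaluations from $\Lstd$ and
$O(n^3)$ arithmetic operations. In particular, its computational complexity is
polynomial in $n$.
\end{theorem}

\begin{proof}
Take $N(p)=\bigl(|p(u+v)|\bigr)_{u,v\in\Omega}$ and define
\[
c_{j,k}=\frac1{m^2}\sum_{u,v\in\Omega}u^{-j}v^k\,|p(u+v)|^2
\qquad(0\leq j\leq k\leq n).
\]
Suppose that $p=a_0+a_1x+\cdots+a_kx^k$, where $k\leq n$ and $a_k$ may be zero.
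For $u\in\CC$ and $v\in\Omega$ we have $\bar v=1/v$, so
\[
v^k\,|p(u+v)|^2=p(u+v)\sum_{l=0}^k\bar a_l\,v^{k-l}(1+\bar uv)^l .
\]
The right-hand side is a polynomial in $v$ of degree at most $2k<m$, with
constant term $\bar a_kp(u)$. By \eqref{e:average},
\begin{equation}\label{e:key}
\frac1m\sum_{v\in\Omega}v^k\,|p(u+v)|^2=\bar a_k\,p(u).
\end{equation}
Applying \eqref{e:average} again, now in the variable $u$, gives
\begin{equation}\label{e:coeff}
c_{j,k}=\bar a_k\,a_j\qquad(0\leq j\leq k).
\end{equation}

The algorithm computes $c_{n,n},c_{n-1,n-1},\ldots,c_{0,0}$ until it meets a
nonzero number. If $p=0$, it meets none and returns $0$. If $p\neq0$ has degree
$d$, then by \eqref{e:coeff} it stops at $c_{d,d}=|a_d|^2$. It then returns
\[
\frac{c_{0,d}+c_{1,d}\,x+\cdots+c_{d,d}\,x^d}{\sqrt{c_{d,d}}}
=\frac{\bar a_d}{|a_d|}\,p(x),
\]
which lies in the class of $p$. In either case $n+1$ of the sums $c_{j,k}$ are
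computed, each with $O(n^2)$ operations.
\end{proof}

As an illustration we take the pair from Example~4.2 of \cite{PS19}, whose moduli
agree on the whole unit circle.

\begin{example}
Let $n=1$, so that $\Omega=\{1,\omega,\omega^2\}$ with $\omega=e^{2\pi i/3}$. The
nodes are $2w$ and $-w$ for $w\in\Omega$. With $D_w=|p(2w)|^2-|p(-w)|^2$ we get
\[
c_{1,1}=\tfrac19\,(D_1+D_\omega+D_{\omega^2}),\qquad
c_{0,1}=\tfrac19\,(D_1+\omega D_\omega+\omega^2D_{\omega^2}).
\]
For $2x+1$ the three differences are $24,6,6$. Hence $c_{1,1}=4$ and $c_{0,1}=2$,
and the output is $(2+4x)/2$. For $x+2$ they are $15,-3,-3$. Hence $c_{1,1}=1$
and $c_{0,1}=2$, and the output is $2+x$.
\end{example}

\begin{remark}
Since $u+v=v+u$, only $(n+1)(2n+1)$ of the evaluations have to be carried out.
All nodes lie in the disc $|z|\leq2$. Each $c_{j,k}$ is an average with weights
of modulus one, so errors of at most $\varepsilon$ in the squared data change it
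by at most $\varepsilon$, for every $n$. The search for the degree, however,
relies on exact data.
\end{remark}

Identity \eqref{e:key} holds for all complex $u$, so the centres of the circles
may be chosen freely. Evaluating at the centres as well shortens the search for
the degree.

\begin{corollary}
Let $z_0,\ldots,z_n\in\CC$ be distinct. Every $p\in\CC_n[x]$ can be recovered up
to a phase, with $O(n^2)$ arithmetic operations, from the $2(n+1)^2$ numbers
\[
|p(z_s)|,\quad |p(z_s+v)|\qquad(0\leq s\leq n,\ v\in\Omega).
\]
Consequently, $\mathrm{comp}(\idq{\CC})=O(n^2)$.
\end{corollary}

\begin{proof}
Write $S_k(u)$ for the left-hand side of \eqref{e:key}. If all $|p(z_s)|$ vanish,
then $p=0$. Otherwise fix $t$ with $p(z_t)\neq0$, and let $d=\deg p$. By
\eqref{e:key}, the first nonzero number among $S_n(z_t),S_{n-1}(z_t),\ldots$ is
$S_d(z_t)=\bar a_dp(z_t)$. This gives $d$ and $|a_d|=|S_d(z_t)|/|p(z_t)|$. The
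numbers $S_d(z_s)/|a_d|$ are the values of $(\bar a_d/|a_d|)\,p$ at
$z_0,\ldots,z_n$, and Newton interpolation finds its coefficients with $O(n^2)$
operations. Tabulating the powers $v^k$ also takes $O(n^2)$ operations. After
that, each of the at most $2n+2$ sums used takes $O(n)$. For the last assertion
choose $z_s=s$.
\end{proof}

\section{Summary and further work}
\label{s:summary}

For $p$ of degree $d$, the extreme Fourier coefficient of $|p|^2$ on a circle of
radius one is $\bar a_d$ times the value of $p$ at the centre. Moving the circle
does not change $a_d$, so the values at all centres are obtained with the same
phase factor. This reduces complex phaseless interpolation to ordinary
interpolation.

We have not tried to minimize the number of nodes, and \cite{AW99}, \cite{HW00}
and \cite{BH13} all use fewer. It would be interesting to know how many nodes a
formula like \eqref{e:coeff} requires. Can all the products $\bar a_na_j$, as
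functions on $\CC_n[x]$, be written as linear combinations of the values of
$|p|^2$ on one set of $o(n^2)$ points?

\end{document}
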